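# Forward Backward Selection for Multi-Task Learning under a Matching Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward backward greedy algorithms estimate a row-sparse parameter matrix at the oracle rate when its nonzero rows are large enough. However, their guarantees impose a sparse eigenvalue condition on every task, so each task needs about as many observations as it would need alone. In this paper, we remove this requirement. We propose a deterministic algorithm whose forward step distributes credit among features and whose backward step is a minimum cut between features and tasks. For general convex losses, we bound its estimation and selection errors in terms of the largest set of relevant features that violates a Hall-type matching condition. For linear regression with $m$ tasks, $d$ features, $s^*$ nonzero rows and well-conditioned Gaussian covariates, the algorithm returns the oracle estimator in polynomial time from $O(s^*+\log m)$ observations per task whenever the matching condition holds. It needs no irrepresentability condition, no random model for the coefficients and no upper bound on them. The squared row norm required for selection also drops from $(m+\log d)/n$ to $(\sqrt{m\log d}+\log d)/n$. Lower bounds show that this order cannot be improved and that a condition on sets of features is necessary.

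## 1 INTRODUCTION

Multi-task learning (Caruana, 1997) fits several related problems together, so that each one benefits from the data of the others. A basic form of relatedness is a common set of relevant features. There are $m$ tasks, each with $n$ observations of $d$ features, and their parameters are the columns of $\Theta^*=[\theta_1^*,\dots,\theta_m^*]\in\mathbb R^{d\times m}$. The set $F^*$ of nonzero rows has size $s^*\ge1$.

For linear regression with unit noise, the group Lasso has squared error of order $(s^*m+s^*\log d)/n$ (Lounici et al., 2011). Multi-stage and greedy methods reduce its bias (Gong et al., 2013; Jalali and Sanghavi, 2012). Building on Zhang (2011), Tian, Xu and Gu (2016) analyzed a forward backward algorithm for general losses. For the square loss they obtained the rate $(s^*m+s^*\log s^*+s_2^*\log d)/n$, where $s_2^*$ counts missed rows whose squared norm is $O((m+\log d)/n)$. They also obtained exact selection when $s_2^*=0$. Qian et al. (2019) proved a bound of this type for general groups without the term $s^*\log s^*$, and Liu et al. (2025) proved oracle properties for hard thresholding under double sparsity.

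These guarantees assume restricted eigenvalue or isometry conditions for the stacked problem. In multi-task learning the stacked design is block diagonal, so such a condition must hold in every task separately. This forces $n\gtrsim s^*\log(d/n)$, however many tasks there are (Remark 3.3).

Several results go below this sample size, at a price. Wang et al. (2013) analyze the group Lasso under an irrepresentability condition, and their gain disappears when one task has much larger coefficients than the others. Heckel and Bölcskei (2012) need good designs only on average over tasks, but assume independent random coefficients. Baron et al. (2009), Jin and Rao (2011) and Aksoylar et al. (2017) give information-theoretic conditions indexed by subsets of tasks or features, which are attained by combinatorial search. Behdin et al. (2022) allow weak tasks, but use a mixed-integer program.

In this paper, we allow every task to violate the sparse eigenvalue condition. We ask only that adding $k$ irrelevant features to $F^*$ spoils the conditioning of at most $k/q$ tasks, where these tasks may depend on the added features. The usual condition is the case $q=\infty$. Independent Gaussian designs have $q\asymp n/\log d$ as soon as $n\gtrsim s^*+\log m$. For such designs, our algorithm recovers $F^*$ if

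$$\sum_{i=1}^m\min\left\{\frac{n\|\theta^*_{i,A}\|^2}{\sqrt{m\log d}+\log d},\ \frac{n}{\log d}\right\}\gtrsim |A|\qquad\text{for all }A\subseteq F^*. \tag{1.1}$$

This is a weighted form of Hall's marriage condition, in which each task can vouch for about $n/\log d$ features. If (1.1) fails, let $s_w$ be the size of the largest violating set. Then the algorithm makes $O(s_w)$ selection errors, and its squared error outside $O(s_w/q)$ tasks is $O((s^*m+s_w\log d)/n)$.

The result also improves on Tian et al. (2016) when $q=\infty$. The threshold $m+\log d$ becomes $\sqrt{m\log d}+\log d$, the order that Butucea et al. (2023) identified in the Gaussian sequence model. Moreover, sparse eigenvalues are needed only up to order $O(\kappa s^*)$, where $\kappa$ is the restricted condition number. The earlier requirement can be as large as $\kappa^3s^*$.

Section 2 describes the algorithm, Section 3 states the guarantees and lower bounds, and Section 4 concludes. The supplementary material contains the proofs of the theorems.

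**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\infty,2}$ for the largest row norm. A matrix $\Theta$ has rows $\Theta_{j*}$ and columns $\theta_i$. The restriction of $\theta_i$ to a set $A$ is $\theta_{i,A}$, and $\nabla_A$ is the corresponding part of a gradient. The letter $C$ denotes absolute constants. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ treat eigenvalue bounds and the confidence level as constants unless these are displayed.

## 2 THE PROPOSED METHOD

We first fix the model and then describe the two steps of the algorithm.

### 2.1 THE MODEL AND ESTIMATOR

The loss is $\mathcal L(\Theta)=\sum_{i=1}^m\ell_i(\theta_i)$, where each $\ell_i:\mathbb R^d\to[0,\infty)$ is convex and twice continuously differentiable. The main example is

$$y^{(i)}=X^{(i)}\theta_i^*+\sigma\xi_i,\qquad \ell_i(\theta)=\frac1{2n}\|y^{(i)}-X^{(i)}\theta\|^2, \tag{2.1}$$

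where $X^{(i)}\in\mathbb R^{n\times d}$, and the $\xi_i\sim N(0,I_n)$ are independent of each other and of the designs.

For $F\subseteq[d]$, let $\theta_i^F$ be a minimizer of $\ell_i$ over vectors supported on $F$, which we assume exists. Put $R_i(F)=2\ell_i(\theta_i^F)$. Our estimator selects a set $\widehat F$ and returns $\widehat\Theta$ with columns $\widehat\theta_i=\theta_i^{\widehat F}$. The oracle estimator $\widehat\Theta_O$ has columns $\theta_i^{F^*}$.

### 2.2 THE PROPOSED ALGORITHM

The inputs are a power of two $s\ge2$, curvature bounds $0<\rho_-\le\rho_+$, a capacity $q\in(0,\infty]$ and a noise level $\tau>0$. Put $\kappa=\rho_+/\rho_-$ and $H=q\tau$.

Since we do not know which tasks are badly conditioned on the current set, we limit the influence of every task through $H$. With the weights $\omega_i(F)=\min\{1,H/R_i(F)\}$, define

$$g_j(F)=\sum_{i=1}^m\omega_i(F)\left[\frac{(\nabla_j\ell_i(\theta_i^F))^2}{\rho_+}-u_{ij}(F)\right],\qquad j\notin F,$$

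$$f_F(D)=\sum_{i=1}^m\Big[\min\{\rho_-\|\theta^F_{i,D}\|^2,H\}-\sum_{j\in D}v_{ij}(F)\Big],\qquad D\subseteq F,$$

$$Q(F)=\sum_{i=1}^m\big[\min\{R_i(F),H\}+b|F|\big].$$

For general losses the offsets $u_{ij},v_{ij},b$ are zero. For the square loss, Section 3.1 uses them to subtract the expected contribution of the noise.

**Algorithm 1** Forward Backward Selection with Task Capacities

1. Set $F=\emptyset$ and $\lambda=2^{17}\kappa\tau$.
2. For $t=s/2,s/4,\dots,1$:
   - **Forward.** Set all credits $c_j$ to zero, and repeat $t$ times:
     - Let $T$ consist of the $t$ indices $j\notin F$ with the largest positive scores $g_j(F)$. If fewer than $t$ scores are positive, take all of those.
     - For each $j\in T$, increase $c_j$ by $g_j(F)/\sum_{l\in T}g_l(F)$.
     - Add to $F$ every $j\in T$ with $c_j\ge1$.
   - Record $F$.
   - **Backward.** Remove from $F$ a set $D\subseteq F$ that minimizes $f_F(D)-\lambda|D|$.
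   - Record $F$.
3. Output a recorded set $\widehat F$ that minimizes $Q(F)+32\tau|F|$, together with $\widehat\Theta$.

The forward step is analyzed by counting credit. While the fit is poor, a share of order $1/\kappa$ of the credit goes to missing relevant features, and each of these can absorb less than two units. This accounting is in the spirit of primal-dual covering (Bar-Yehuda and Even, 1981) and adaptive sampling (Aggarwal et al., 2009). Alternating batch insertion with batch deletion is familiar from CoSaMP (Needell and Tropp, 2009).

We now consider the running time. The backward step is a minimum cut in the following network:

- The source is joined to each $j\in F$ with capacity $\lambda+\sum_iv_{ij}(F)$.
- Each $j\in F$ is joined to each task $i$ with capacity $\rho_-(\theta^F_{i,j})^2$.
- Each task is joined to the sink with capacity $H$.

The cheapest cut whose source side contains exactly the features in $D$ has value $f_F(D)-\lambda|D|$ plus a constant. Thus Algorithm 1 uses at most $s+\log_2s$ refits per task and $\log_2s$ minimum cuts, whatever the scale of the data. For the square loss it runs in polynomial time.

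## 3 MAIN THEORETICAL RESULTS

We begin with the condition on the losses.

**Definition 3.1** (Spoiled Tasks). For $S\supseteq F^*$, let $\rho_i^-(S)$ and $\rho_i^+(S)$ be the infimum and supremum of $u^\top\nabla^2\ell_i(\theta)u$ over $\theta$ and unit vectors $u$ supported on $S$. Task $i$ is *spoiled* by $S$ if $\rho_i^-(S)<\rho_-$ or $\rho_i^+(S)>\rho_+$. The set of these tasks is $B(S)$.

**Assumption 3.2** (Shared Sparse Eigenvalues). For every $S\supseteq F^*$ with $|S\setminus F^*|\le s$,

$$\sum_{i\in B(S)}\max\{1,\rho_i^+(S)/\rho_+\}\le\frac{|S\setminus F^*|}{q}.$$

If the sparse eigenvalues of order $s+s^*$ lie in $[\rho_-,\rho_+]$ for every task, the assumption holds with $q=\infty$.

**Remark 3.3.** Tian et al. (2016, condition (3.3)) require every task to have sparse eigenvalues in $[\rho_-,\rho_+]$ at an order $s'\ge2\kappa(s^*+1)$. For the square loss with $d>2n$, this implies
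$$n\ge\frac{s^*}4\log\frac d{2n}.$$
To see this, note that $s'\le n$ and put $r=\lfloor s'/2\rfloor\ge\kappa s^*$. There are at least $(d/4r)^{r/2}$ subsets of $[d]$ of size $r$ with pairwise intersections smaller than $r/2$ (Foucart and Rauhut, 2013, Lemma 10.12). The matrix $X^{(1)}/\sqrt n$ maps their indicators to $\sqrt{\rho_-r}$-separated points in a ball of radius $\sqrt{\rho_+r}$. Comparing volumes gives $\frac r2\log\frac d{4r}\le n\log(1+2\sqrt\kappa)\le2\kappa n$.

The next quantity takes the place of the number of small rows.

**Definition 3.4** (Weak Sets). Let $\Gamma=2^{45}\kappa^2$. A set $A\subseteq F^*$ is *weak* for a matrix $\Theta$ if

$$\sum_{i=1}^m\min\left\{\frac{\rho_-\|\theta_{i,A}\|^2}{\tau},\ q\right\}\le\Gamma|A|. \tag{3.1}$$

Let $s_w(\Theta)$ be the largest size of a weak set. The *matching condition* is $s_w(\Theta)=0$.

We have made no attempt to optimize numerical constants. Our first theorem is deterministic.

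**Theorem 3.5.** Suppose that Assumption 3.2 holds with $s\ge2^{13}\kappa s^*$. Run Algorithm 1 with zero offsets and

$$\tau\ge\frac{\|\nabla\mathcal L(\widehat\Theta_O)\|_{\infty,2}^2}{\rho_-},\qquad q\tau\ge2\max_iR_i(F^*). \tag{3.2}$$

Put $s_w=s_w(\widehat\Theta_O)$. Then

$$|F^*\setminus\widehat F|\le s_w,\qquad|\widehat F\setminus F^*|\le C\kappa^2s_w. \tag{3.3}$$

Moreover, there is a set $I_0$ of at most $C\kappa^2s_w/q$ tasks such that

$$\Big(\sum_{i\notin I_0}\|\widehat\theta_i-\theta_i^*\|^2\Big)^{1/2}\le\frac{\|\nabla_{F^*}\mathcal L(\Theta^*)\|_F}{\rho_-}+C\kappa\sqrt{\frac{\tau s_w}{\rho_-}}.$$

In particular, under the matching condition, $\widehat F=F^*$ and $\widehat\Theta=\widehat\Theta_O$.

**Remark 3.6.** If $q=\infty$, then $I_0$ is empty and the second condition in (3.2) is void. Markov's inequality applied to (3.1) then gives

$$s_w(\Theta)\le2\,\big|\{j\in F^*:\rho_-\|\Theta_{j*}\|^2\le2\Gamma\tau\}\big|. \tag{3.4}$$

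We thus obtain the bounds of Tian et al. (2016, Theorem 3.5) in terms of the number of small relevant rows. They hold up to absolute constants and with $\rho_+$ in place of their coordinate smoothness $\rho_+(1)$.

The required order of the sparse eigenvalues falls from $\kappa(\rho_+(1)/\rho_-)^2s^*$ to $\kappa s^*$. For minimizing a single convex function, sparsity linear in $\kappa$ is due to Axiotis and Sviridenko (2020), and Lin et al. (2026) give conditional evidence that its exponent is optimal. The main new content of Theorem 3.5 is the case $q<\infty$.

### 3.1 HIGH PROBABILITY RESULTS FOR SQUARE LOSS

In model (2.1), condition (3.2) calls for $\tau$ of order $\sigma^2(m+\log d)/n$. When $\sigma$ is known, centering the scores lowers this level. Let $P_{i,F}$ be the projection onto the span of the columns $X_F^{(i)}$, and set

$$u_{ij}(F)=\frac{\sigma^2\|(I-P_{i,F})X^{(i)}_j\|^2}{n^2\rho_+},\qquad v_{ij}(F)=\frac{\sigma^2}n\min\Big\{1,\ n\rho_-\big[(X_F^{(i)\top}X_F^{(i)})^{-1}\big]_{jj}\Big\},\qquad b=\frac{\sigma^2}n. \tag{3.5}$$

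If the inverse does not exist, set $v_{ij}(F)=\sigma^2/n$. Fix $\delta\in(0,1)$ and put $L=\log(128d/\delta)$.

**Theorem 3.7.** In model (2.1), suppose that the designs are fixed and that Assumption 3.2 holds with $s\ge2^{13}\kappa s^*$. Run Algorithm 1 with the offsets (3.5) and

$$\tau\ge\frac{\sigma^2}n\big(2\sqrt{mL}+6L\big),\qquad q\tau\ge\frac{64\sigma^2}n\Big(2n+s+3\log\frac{3m}\delta\Big). \tag{3.6}$$

Put $s_w=s_w(\Theta^*)$. With probability at least $1-\delta$, the bounds (3.3) hold, and there is a set $I_0$ of at most $C\kappa^2s_w/q$ tasks such that

$$\sum_{i\notin I_0}\|\widehat\theta_i-\theta_i^*\|^2\le\frac{\sigma^2}{n\rho_-}\Big(\sqrt{s^*m}+\sqrt{2\log(3/\delta)}\Big)^2+\frac{C\kappa^2s_w}{\rho_-}\Big(\tau+\frac{\sigma^2m}n\Big).$$

**Remark 3.8.** Take $q=\infty$ and the smallest admissible $\tau$. Then
$$\|\widehat\Theta-\Theta^*\|_F^2\lesssim\frac{\sigma^2(s^*m+s_w\log d)}n.$$
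By (3.4), only rows with squared norm $O(\sigma^2(\sqrt{m\log d}+\log d)/n)$ contribute to $s_w$. The corresponding threshold in Tian et al. (2016, Theorem 3.8) and Qian et al. (2019) is $\sigma^2(m+\log d)/n$. For $m\gg\log d$, exact selection therefore holds with row energy smaller by a factor of order $\sqrt{m/\log d}$.

We next show that finite $q$ covers sample sizes that Remark 3.3 excludes.

**Theorem 3.9.** Let all rows of all designs be independent, with the rows of $X^{(i)}$ distributed as $N(0,\Sigma_i)$. Let $0<\phi_-\le\phi_+$, and set

$$\rho_-=\frac{\phi_-}4,\qquad\rho_+=\frac{9\phi_+}4,\qquad q=\frac n{64L},\qquad\tau=\frac{10^4\sigma^2}n\big(\sqrt{mL}+L\big).$$

Suppose that $s\ge2^{13}\kappa s^*$, that every principal submatrix of every $\Sigma_i$ of order at most $s+s^*$ has spectrum in $[\phi_-,\phi_+]$, and that

$$n\ge\max\{32s,\ 64\log(4m/\delta)\}.$$

Then the conclusions of Theorem 3.7 hold with probability at least $1-2\delta$. In particular, $\widehat F=F^*$ and $\widehat\Theta=\widehat\Theta_O$ with this probability if

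$$\sum_{i=1}^m\min\left\{\frac{n\phi_-\|\theta^*_{i,A}\|^2}{\sigma^2(\sqrt{mL}+L)},\ \frac nL\right\}\ge C\kappa^2|A|\qquad\text{for all }A\subseteq F^*. \tag{3.7}$$

**Remark 3.10.** Suppose that all entries of the relevant rows have magnitude at least $\sigma$, with arbitrary signs and no upper bound. Taking $s\asymp s^*$, the theorem gives exact recovery once
$$n\gtrsim s^*+\frac{s^*\log d}m+\log m.$$
With $m\asymp\log d$ tasks, this is $O(s^*+\log\log d)$ observations per task, compared with $s^*\log(d/n)$ in Remark 3.3.

**Remark 3.11.** The closest result for an efficient method is that of Wang et al. (2013). Under irrepresentability, they show that the sample threshold of the group Lasso has order $\psi\log(d-s^*)$, where
$$\psi=\max_i\sum_{j\in F^*}\frac{(\Theta^*_{ji})^2}{\|\Theta^*_{j*}\|^2}.$$
For sufficiently large rows, a bound of this kind implies our matching condition. Indeed, suppose that $\rho_-\|\Theta^*_{j*}\|^2\ge2\Gamma\tau$ for all $j\in F^*$ and that $q\ge2\Gamma\psi$. Then the $i$-th term of (3.1) is at least $2\Gamma\sum_{j\in A}(\Theta^*_{ji})^2/\|\Theta^*_{j*}\|^2$, and these quantities sum to $2\Gamma|A|$.

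The converse fails. In Remark 3.10, multiplying one column by a large number drives $\psi$ to $s^*$, while the left side of (3.7) can only increase.

### 3.2 LOWER BOUNDS

The following bounds apply to all procedures, efficient or not. The proof of (3.8) is the usual Fano argument in which part of the support is revealed, as in Jin and Rao (2011) and Aksoylar et al. (2017).

**Theorem 3.12.** Consider model (2.1).

(a) Let the designs have independent $N(0,1)$ entries, and fix $\Theta^*$. Suppose that a procedure finds the row support with probability at least $1/2$ for every matrix obtained from $\Theta^*$ by permuting rows and changing signs of entries. Then, for every nonempty $A\subseteq F^*$ and every $j\in F^*$,

$$n\sum_{i=1}^m\log\Big(1+\frac{\|\theta^*_{i,A}\|^2}{\sigma^2}\Big)\ge|A|\log\frac d{s^*}-\log4, \tag{3.8}$$

$$\frac{3n^2}{\sigma^4}\sum_{i=1}^m(\Theta^*_{ji})^4\ge\log(d-s^*+1)-\log4. \tag{3.9}$$

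(b) Let $1\le k\le m$, $n\ge d\ge2s^*$ and $\tau>0$. Put $\rho_-=1/4$, $\rho_+=1$ and $q=s^*/(2k)$. There are designs and two matrices with disjoint supports of size $s^*$ that give the same distribution of the data. For each matrix, Assumption 3.2 holds for every $s$, and the left side of (3.1) is at least $|A|/2$ for every subset $A$ of its support. The two matrices can be taken arbitrarily far apart in each of $k$ columns.

**Remark 3.13.** Let $\Lambda=\max_i\|\theta_i^*\|^2/\sigma^2$, and let $s^*\le d^{1-c}$ for a fixed $c>0$.

If $m\lesssim\log d$, then up to constants (3.7) and (3.8) differ only in that $\min\{x,1\}$ replaces $\log(1+x)$. Hence, for every $\Theta^*$, the matching condition is necessary up to a factor $O(\log(e+\Lambda))$.

If $m$ is arbitrary and $\Lambda=O(1)$, then (3.7) follows from
$$\min_{j\in F^*}\|\Theta^*_{j*}\|^2\gtrsim\frac{\sigma^2(\sqrt{m\log d}+\log d)}n.$$
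By (3.8) and (3.9), this order is necessary for rows whose entries have equal magnitude.

Part (b) shows that under Assumption 3.2 no signal strength can compensate for the cap $q$. It also shows that an exceptional set of order $s_w/q$ tasks cannot be avoided.

## 4 CONCLUSIONS AND FUTURE WORK

We have shown that forward backward selection attains oracle estimation and exact selection without a sparse eigenvalue condition on any single task. The number of small rows in earlier bounds is replaced by the size of the largest set that violates a matching condition between features and tasks.

Several questions remain. Our constants are too large for direct practical use, and we do not know whether the factor $\kappa^2$ in the matching condition is needed. The algorithm takes curvature bounds as inputs, and its centered form uses Gaussian noise of known variance. Finally, for a given $\Theta^*$, the sufficient and necessary conditions can differ when $\Lambda$ is large, or when $m\gg\log d$ and the rows are concentrated on few tasks.

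# Supplementary Material

## A ANALYSIS OF THE ALGORITHM

We reduce Theorems 3.5 and 3.7 to five inequalities. Put $a=16$ and $K=16a^2\kappa$. In this notation,
$$s\ge2Ks^*,\qquad\lambda=2aK\tau,\qquad\Gamma=32a^4K^2,$$
and step 3 of the algorithm minimizes $Q(F)+2a\tau|F|$.

Let $\bar\Theta$ be a reference matrix supported on the rows $F^*$. Put $s_w=s_w(\bar\Theta)$ and
$$J(U)=\sum_i\min\{\rho_-\|\bar\theta_{i,U}\|^2,H\}.$$
Then $J(U)=J(U\cap F^*)$, and a subset $U$ of $F^*$ is weak exactly when $J(U)\le\Gamma\tau|U|$.

For a set $F$, we write $A=F^*\setminus F$ and $\Delta=|F\triangle F^*|$.

**Lemma A.1.** Let $\mathcal E$ be a nonnegative set function that is nonincreasing under inclusion and satisfies $\mathcal E(F^*)=0$. Put $\Phi(F)=\mathcal E(F)+\tau\Delta$. Suppose that for all disjoint $F,T$ with $|F|+|T|\le s$ and all $D\subseteq F$,

$$\sum_{j\in T}g_j(F)\le a(\Phi(F)+\tau|T|), \tag{P1}$$

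$$\sum_{j\in A}g_j(F)\ge\frac{\mathcal E(F)}{a\kappa}-a\tau\Delta, \tag{P2}$$

$$f_F(D)\le a\Phi(F)\quad\text{if }D\cap F^*=\emptyset, \tag{P3}$$

$$f_F(D)\ge J(A\cup D)/a-a(\Phi(F)+\tau|D|), \tag{P4}$$

$$\mathcal E(F)/a-a\tau\Delta\le Q(F)-Q(F^*)\le a\Phi(F). \tag{P5}$$

Then $|F^*\setminus\widehat F|\le s_w$ and $\Phi(\widehat F)\le10a^2K^2\tau s_w$. In particular, (3.3) holds.

*Proof.* The forward phase at level $t$ distributes at most $t$ units of credit, so it adds at most $t$ features. Hence $|F|\le s-2t$ before that phase and $|F|+|T|\le s$ during it. The hypotheses therefore apply to every set that the algorithm visits.

Call level $t$ *regular* if, at its start, $|F\setminus F^*|\le t$ and $|A|\le t/K$. The first level is regular.

*Step 1: the forward phase of a regular level ends with $\Phi(F)\le K\tau t$.*

Throughout the phase, $|F\setminus F^*|\le2t$ and $\Delta\le3t$. It therefore suffices to show that $\mathcal E\le6a^2\kappa\tau t$ at its end. Suppose not. By monotonicity, $\mathcal E>6a^2\kappa\tau t$ at every step. Then (P1) and (P2) give

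$$G:=\sum_{j\in T}g_j\le a(\mathcal E+4\tau t)\le2a\mathcal E,\qquad\sum_{j\in A}g_j\ge\frac{\mathcal E}{a\kappa}-3a\tau t\ge\frac{\mathcal E}{2a\kappa}.$$

Every $j\notin F\cup T$ has $g_j\le G/t$. Consequently,

$$\sum_{j\in A\cap T}g_j\ge\frac{\mathcal E}{2a\kappa}-\frac{2a\mathcal E}K\ge\frac{\mathcal E}{4a\kappa}>0.$$

Each step thus gives at least $1/(8a^2\kappa)=2/K$ units of credit to missing relevant features, for a total of at least $2t/K$. But there are at most $t/K$ such features. Each receives less than two units, since its credit is below one before its last increment. This is a contradiction.

*Step 2: the backward phase of a regular level leaves at most $t/2$ irrelevant features and misses at most $\max\{t/(2K),s_w\}$ relevant ones.*

Let $F$ be the set after the forward phase, let $D$ be the deleted set, and put $N=F\setminus(D\cup F^*)$. The function $f_F$ is subadditive on disjoint sets. Comparing $D$ with $D\cup N$, and using (P3) and Step 1, gives

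$$\lambda|N|\le f_F(D\cup N)-f_F(D)\le f_F(N)\le aK\tau t.$$

Hence $|N|\le t/2$.

The new missing set is $A'=A\cup(D\cap F^*)$, and $|D|\le|A'|+2t$. Comparing $D$ with the empty set gives $f_F(D)\le\lambda|D|$. By (P4),

$$J(A')\le a\big(\lambda|D|+aK\tau t+a\tau|D|\big)\le a^2K\tau(3|A'|+7t).$$

If $|A'|>t/(2K)$, the right side is at most $17a^2K^2\tau|A'|$. Then $A'$ is weak, so $|A'|\le s_w$.

*Step 3: some recorded set $F_0$ has $\Phi(F_0)\le2K^2\tau s_w$.*

By Step 2, a regular level $t\ge2$ with $t\ge2Ks_w$ is followed by a regular level. If $s_w=0$, all levels are regular, and Step 2 at $t=1$ shows that $F^*$ is recorded. Otherwise, consider the first level with $t<2Ks_w$. It exists and is regular, so Step 1 provides $F_0$.

*Step 4: the final selection.*

Write $\widehat A=F^*\setminus\widehat F$, so that $|\widehat F|-s^*=|\widehat F\triangle F^*|-2|\widehat A|$. By (P5) and the choice of $\widehat F$,

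$$\begin{aligned}\Phi(\widehat F)/a-4a\tau|\widehat A|&\le Q(\widehat F)-Q(F^*)+2a\tau(|\widehat F|-s^*)\\&\le Q(F_0)-Q(F^*)+2a\tau(|F_0|-s^*)\le3a\Phi(F_0).\end{aligned}$$

Therefore

$$\Phi(\widehat F)\le4a^2\tau|\widehat A|+6a^2K^2\tau s_w. \tag{A.1}$$

Taking $D=\emptyset$ in (P4) gives $J(\widehat A)\le a^2\Phi(\widehat F)$. If $|\widehat A|>s_w$, then (A.1) yields $J(\widehat A)\le10a^4K^2\tau|\widehat A|$. This makes $\widehat A$ weak, which contradicts the definition of $s_w$. Thus $|\widehat A|\le s_w$, and (A.1) finishes the proof. ∎

Both verifications of (P1)–(P5) use the following facts. Let $S\supseteq F^*$ satisfy $|S\setminus F^*|\le s$. Since $H=q\tau$, Assumption 3.2 gives

$$\sum_{i\in B(S)}H\max\{1,\rho_i^+(S)/\rho_+\}\le\tau|S\setminus F^*|. \tag{A.2}$$

For $q=\infty$ the sum is empty. For $\theta$ supported on $S$, smoothness gives

$$\|\nabla_S\ell_i(\theta)\|^2\le\rho_i^+(S)\,(2\ell_i(\theta)-R_i(S)). \tag{A.3}$$

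If also $i\notin B(S)$, strong convexity gives

$$\rho_-\|\theta-\theta_i^S\|^2\le2\ell_i(\theta)-R_i(S)\le\|\nabla_S\ell_i(\theta)\|^2/\rho_-. \tag{A.4}$$

Finally, $R_i(S)\ge0$ and $\omega_i(F)R_i(F)\le H$. So (A.3) implies, for $F\cup T\subseteq S$,

$$\omega_i(F)\|\nabla_T\ell_i(\theta_i^F)\|^2/\rho_+\le H\rho_i^+(S)/\rho_+. \tag{A.5}$$

## B PROOF OF THEOREM 3.5

Take $\bar\Theta=\widehat\Theta_O$, and define

$$e_i=(R_i(F)-R_i(F^*))_+,\qquad\varepsilon_i=\min\{e_i,H\},\qquad\mathcal E(F)=\sum_i\varepsilon_i.$$

This function is nonnegative, nonincreasing and zero at $F^*$. If $R_i(F)\le H$, then $\omega_ie_i=\varepsilon_i$. Otherwise (3.2) gives $R_i(F)/2\le e_i\le R_i(F)$. In both cases,

$$\varepsilon_i/2\le\omega_ie_i\le\varepsilon_i. \tag{B.1}$$

For $S\supseteq F\cup F^*$, put $\zeta_i=R_i(F^*)-R_i(S)\in[0,H]$. Then
$$e_i\le R_i(F)-R_i(S)\le e_i+\zeta_i.$$
Since $\nabla_{F^*}\ell_i(\bar\theta_i)=0$, inequalities (A.4) and (3.2) give

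$$\sum_{i\notin B(S)}\zeta_i\le\frac1{\rho_-}\sum_i\|\nabla_{S\setminus F^*}\ell_i(\bar\theta_i)\|^2\le\tau|S\setminus F^*|. \tag{B.2}$$

*Proof of (P1).* Take $S=F\cup T\cup F^*$. By (A.3) and (B.1), an unspoiled task contributes at most $\varepsilon_i+\zeta_i$. Bound the spoiled tasks by (A.5) and (A.2). Together with (B.2), the total is at most $\mathcal E+2\tau(\Delta+|T|)$.

From now on, $S=F\cup F^*$.

*Proof of (P2).* We have $\nabla_F\ell_i(\theta_i^F)=0$. By (A.4) and (B.1), an unspoiled task contributes at least $\omega_ie_i/\kappa\ge\varepsilon_i/(2\kappa)$. Spoiled tasks contribute nonnegative amounts, and their $\varepsilon_i$ sum to at most $\tau\Delta$ by (A.2). The total is at least $(\mathcal E-\tau\Delta)/(2\kappa)$.

*Proof of (P3) and (P4).* For $i\notin B(S)$, apply (A.4) to both $\theta_i^F$ and $\bar\theta_i$. This gives

$$\rho_-\|\theta_i^F-\bar\theta_i\|^2\le2(e_i+\zeta_i)+2\zeta_i. \tag{B.3}$$

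By (B.2) and (A.2), it follows that
$$W:=\sum_i\min\{\rho_-\|\theta_i^F-\bar\theta_i\|^2,H\}\le2\mathcal E+5\tau\Delta.$$
If $D\cap F^*=\emptyset$, then $f_F(D)\le W$, which proves (P3). For any $D\subseteq F$, we have
$$\|\bar\theta_{i,A\cup D}\|^2\le2\|\theta^F_{i,D}\|^2+2\|\theta_i^F-\bar\theta_i\|^2.$$
Hence $J(A\cup D)\le2f_F(D)+2W$, which proves (P4).

*Proof of (P5).* Task $i$ contributes $\min\{R_i(F),H\}-R_i(F^*)$, which is at most $\varepsilon_i$. If $R_i(F)>H$, the contribution is at least $H/2$. Otherwise it either equals $\varepsilon_i$, or is negative, in which case it is at least $-\zeta_i$ and $\varepsilon_i=0$. So it is always at least $\varepsilon_i/2-\zeta_i$. By (B.2) and (A.2),
$$\mathcal E/2-2\tau\Delta\le Q(F)-Q(F^*)\le\mathcal E.$$

*Conclusion.* Lemma A.1 gives (3.3) and $\Phi(\widehat F)\le C\kappa^2\tau s_w$. At $F=\widehat F$, put $I_0=B(S)\cup\{i:e_i>H\}$. Then $|I_0|\le\Phi(\widehat F)/H\le C\kappa^2s_w/q$. By (B.2) and (B.3),

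$$\rho_-\sum_{i\notin I_0}\|\widehat\theta_i-\bar\theta_i\|^2\le4\Phi(\widehat F).$$

No task is spoiled by $F^*$, so (A.4) gives $\|\bar\theta_i-\theta_i^*\|\le\|\nabla_{F^*}\ell_i(\theta_i^*)\|/\rho_-$. The triangle inequality completes the proof. ∎

## C PROOF OF THEOREM 3.7

We measure losses, scores, offsets, $J$, $\tau$ and $H$ in units of $\sigma^2/n$. Put

$$Z_i=\frac{X^{(i)}}{\sqrt{n\rho_+}},\qquad\beta_i=\frac{\sqrt{n\rho_+}}\sigma\theta_i^*,\qquad\mu_i=Z_i\beta_i,\qquad z_i=\frac{y^{(i)}}\sigma=\mu_i+\xi_i.$$

Then $R_i(F)=\|(I-P_{i,F})z_i\|^2$. For $i\notin B(S)$, the spectrum of $Z_{i,S}^\top Z_{i,S}$ lies in $[1/\kappa,1]$. Take $\bar\Theta=\Theta^*$, so that $J(U)=\sum_i\min\{\|\beta_{i,U}\|^2/\kappa,H\}$. Define the nonrandom quantities

$$e_i=\|(I-P_{i,F})\mu_i\|^2,\qquad\varepsilon_i=\min\{e_i,H\},\qquad\mathcal E(F)=\sum_i\varepsilon_i.$$

Again $\mathcal E$ is nonnegative, nonincreasing and zero at $F^*$. Call an unspoiled task *light* if $e_i\le H/4$, and *heavy* otherwise.

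### C.1 THE NOISE EVENT

We use Lemma 1 of Laurent and Massart (2000). For independent standard normal variables $\eta_l$ and weights $w_l\ge0$, it states that $\sum_lw_l(\eta_l^2-1)$ exceeds $2\|w\|\sqrt x+2\|w\|_\infty x$ with probability at most $e^{-x}$. The same sum falls below $-2\|w\|\sqrt x$ with probability at most $e^{-x}$.

**Lemma C.1.** Fix $k\ge1$, a set $\mathcal I$ of tasks, and matrices $M_i$, $i\in\mathcal I$, with $\|M_i\|\le1$ and rank at most $k$. Put $V=\sum_{i\in\mathcal I}\|M_i\mu_i\|^2$. With probability at least $1-4e^{-kL}$,

$$\frac V2-\tau k\le\sum_{i\in\mathcal I}\big(\|M_iz_i\|^2-\|M_i\|_F^2\big)\le\frac{3V}2+\tau k. \tag{C.1}$$

*Proof.* Put $x=kL$. The sum $\sum_{i\in\mathcal I}(\|M_i\xi_i\|^2-\|M_i\|_F^2)$ is a weighted centered chi-square with at most $mk$ nonzero weights, all at most one. Its absolute value is at most $2\sqrt{mkx}+2x$, except with probability $2e^{-x}$.

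The cross term $2\sum_{i\in\mathcal I}\langle M_i\mu_i,M_i\xi_i\rangle$ is centered Gaussian with variance at most $4V$. Its absolute value is at most $2\sqrt{2Vx}\le V/2+4x$, except with probability $2e^{-x}$. Finally, $2\sqrt{mkx}+6x\le\tau k$ by (3.6). ∎

We apply the lemma to four families. In the first, $S=F\cup T\cup F^*$. In the others, $S=F\cup F^*$.

| Family | Index | $M_i$ | Tasks in $\mathcal I$ | $k$ |
|---|---|---|---|---|
| 1 | disjoint $F,T$ | $Z_{i,T}^\top(I-P_{i,F})$ | light | $\Delta+\lvert T\rvert$ |
| 2 | $D\subseteq F$ | rows $D$ of $\kappa^{-1/2}(Z_{i,F}^\top Z_{i,F})^{-1}Z_{i,F}^\top$ | unspoiled with $\lVert M_i\mu_i\rVert^2\le H/4$ | $\Delta+\lvert D\rvert$ |
| 3 | $F$ | $P_{i,S}-P_{i,F}$ | light | $\Delta$ |
| 4 | $F$ | $P_{i,S}-P_{i,F^*}$ | light | $\Delta$ |

All these matrices and task sets are nonrandom, and they meet the norm and rank conditions. For $k=0$, (C.1) is trivial. Each family has at most $\binom{2d}k\le(2d)^k$ members with a given $k$. Thus (C.1) holds for all members at once, except with probability
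$$16\sum_{k\ge1}(\delta/64)^k\le\delta/3.$$

By the Laurent–Massart bound, each of the following also holds with probability at least $1-\delta/3$:

$$\max_i\|\xi_i\|^2\le2n+3\log\frac{3m}\delta,\qquad\sum_i\|P_{i,F^*}\xi_i\|^2\le\Big(\sqrt{s^*m}+\sqrt{2\log(3/\delta)}\Big)^2. \tag{C.2}$$

We work on the intersection of these three events. By (3.6),

$$\|\xi_i\|^2\le H/64,\qquad\kappa s^*\le s\le H/64. \tag{C.3}$$

By the triangle inequality, a light task has $R_i(F)\le H$, and hence $\omega_i=1$. A heavy task has $R_i(F)\ge9H/64$ and $H/4\le\varepsilon_i\le H$. Every task has $R_i(S)\le R_i(F^*)\le H/64$.

### C.2 THE FIVE INEQUALITIES

*Proof of (P1).* By family 1, the light tasks contribute at most $\frac32\sum_{\rm light}\varepsilon_i+\tau(\Delta+|T|)$. The offsets are nonnegative, so by (A.5) each heavy task contributes at most $H\le4\varepsilon_i$. By (A.5) and (A.2), the spoiled tasks contribute at most $\tau(\Delta+|T|)$. The total is at most $4\mathcal E+2\tau(\Delta+|T|)$.

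*Proof of (P2).* Use family 1 with $T=A$, so that $k\le2\Delta$. For an unspoiled task, apply (A.4) to the square losses with responses $\mu_i$ and $z_i$. This gives

$$\|M_i\mu_i\|^2\ge e_i/\kappa,\qquad\|M_iz_i\|^2\ge(R_i(F)-R_i(S))/\kappa.$$

The light tasks therefore contribute at least $\sum_{\rm light}\varepsilon_i/(2\kappa)-2\tau\Delta$.

Since $B(F^*)$ is empty, the columns of every $Z_{i,A}$ have norm at most one. So the total offset of any task is at most $s^*\le H/(64\kappa)$. A heavy task has $R_i(S)\le R_i(F)/9$, and contributes at least

$$\frac8{9\kappa}\min\{R_i(F),H\}-\frac H{64\kappa}\ge\frac{7H}{64\kappa}\ge\frac{\varepsilon_i}{10\kappa}.$$

A spoiled task contributes at least $-H\ge\varepsilon_i/(10\kappa)-2H$. By (A.2), the total is at least $\mathcal E/(10\kappa)-4\tau\Delta$.

*Proof of (P3) and (P4).* Use family 2. For unspoiled $i$, put $h_i=\|M_i\mu_i\|^2$, and let $W=\sum_{i\notin B(S)}\min\{h_i,H\}$. An unspoiled task contributes $\min\{\|M_iz_i\|^2,H\}-\|M_i\|_F^2$ to $f_F(D)$. The total offset of any task is at most $|D|\le H/64$. There are three cases.

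- If $h_i\le H/4$, the cap is inactive by (C.3). These tasks are covered by (C.1).
- If $h_i>H/4$, then $\|M_iz_i\|^2\ge9H/64$, so the contribution lies in $[H/8,H]$.
- A spoiled task contributes a number in $[-H,H]$.

Summing and using (A.2), we obtain

$$W/8-2\tau(\Delta+|D|)\le f_F(D)\le4W+2\tau(\Delta+|D|). \tag{C.4}$$

For unspoiled $i$, let $\widetilde\beta_i$ be the vector supported on $F$ with $Z_i\widetilde\beta_i=P_{i,F}\mu_i$. Then
$$h_i=\|\widetilde\beta_{i,D}\|^2/\kappa,\qquad\|\widetilde\beta_i-\beta_i\|^2/\kappa\le e_i.$$

If $D\cap F^*=\emptyset$, then $h_i\le e_i$ and $|D|\le\Delta$. So (C.4) gives $f_F(D)\le4\Phi(F)$, which proves (P3).

For any $D\subseteq F$, we have $\|\beta_{i,A\cup D}\|^2/\kappa\le2h_i+2e_i$. With (A.2), this gives $J(A\cup D)\le2W+2\mathcal E+\tau\Delta$. By (C.4),
$$f_F(D)\ge J(A\cup D)/16-3(\Phi(F)+\tau|D|),$$
which proves (P4).

*Proof of (P5).* Task $i$ contributes $\min\{R_i(F),H\}-R_i(F^*)+|F|-s^*$. For a light task, this equals

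$$\big[\|(P_{i,S}-P_{i,F})z_i\|^2-|A|\big]-\big[\|(P_{i,S}-P_{i,F^*})z_i\|^2-|F\setminus F^*|\big].$$

The two projections have ranks $|A|$ and $|F\setminus F^*|$. Applied to $\mu_i$, they give squared norms $e_i$ and $0$. By families 3 and 4, the light total lies between $\frac12\sum_{\rm light}\varepsilon_i-2\tau\Delta$ and $\frac32\sum_{\rm light}\varepsilon_i+2\tau\Delta$.

By (C.3), a heavy task contributes a number in $[7H/64,65H/64]\subseteq[\varepsilon_i/10,5\varepsilon_i]$. A spoiled task contributes a number in $[-H/32,65H/64]\subseteq[\varepsilon_i/10-2H,2H]$. By (A.2),

$$\mathcal E/10-4\tau\Delta\le Q(F)-Q(F^*)\le5\mathcal E+4\tau\Delta.$$

### C.3 THE ERROR BOUND

Lemma A.1 gives (3.3) and $\Phi(\widehat F)\le C\kappa^2\tau s_w$. At $F=\widehat F$, let $I_0$ consist of the spoiled and heavy tasks. Then $|I_0|\le4\Phi(\widehat F)/H\le C\kappa^2s_w/q$. For a light task,

$$\frac{n\rho_-}{\sigma^2}\|\widehat\theta_i-\theta_i^*\|^2\le\|P_{i,F}z_i-\mu_i\|^2\le e_i+\|P_{i,F^*}\xi_i\|^2+\|(P_{i,S}-P_{i,F^*})\xi_i\|^2.$$

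Sum over the light tasks. The first terms total at most $\mathcal E(\widehat F)$. The second terms are bounded by (C.2). The third terms total at most $(m+\tau)\Delta$, by family 4. Since
$$\mathcal E(\widehat F)+(m+\tau)\Delta\le C\kappa^2s_w(\tau+m),$$
restoring the units proves the theorem. ∎

## D PROOF OF THEOREM 3.9

Let $G$ be an $n\times r$ standard Gaussian matrix with $r\le n$. Its largest singular value exceeds $\sqrt n+\sqrt r+x$ with probability at most $e^{-x^2/2}$. Its smallest singular value falls below $\sqrt n-\sqrt r-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Fix $S\supseteq F^*$ with $k=|S\setminus F^*|\le s$. Then $|S|\le2s\le n/16$. Write $X_S^{(i)}=G_i[(\Sigma_i)_{SS}]^{1/2}$ with $G_i$ standard Gaussian, and put

$$Y_i=\mathbf 1\{i\in B(S)\}\max\{1,\rho_i^+(S)/\rho_+\},\qquad c=n/64.$$

The $Y_i$ are independent and take values in $\{0\}\cup[1,\infty)$. If task $i$ is spoiled, some singular value of $G_i$ lies outside $[\sqrt n/2,3\sqrt n/2]$. If $Y_i\ge y>1$, the largest singular value is at least
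$$\tfrac32\sqrt{ny}\ge\sqrt n+\sqrt{|S|}+\tfrac14\sqrt{ny}.$$
Hence $\mathbb P(Y_i\ge y)\le2e^{-2cy}$ for all $y\ge1$, and

$$\mathbb Ee^{cY_i}\le1+e^c\,\mathbb P(Y_i\ge1)+\int_1^\infty ce^{cy}\,\mathbb P(Y_i>y)\,dy\le1+4e^{-c}.$$

The sample size condition gives $4me^{-c}\le\delta$. For $k\ge1$, Markov's inequality therefore yields

$$\mathbb P\Big(\sum_iY_i>k/q\Big)\le\exp(4me^{-c}-ck/q)\le e^{1-kL}.$$

For $k=0$, the probability is at most $2me^{-2c}\le\delta/8$. There are at most $d^k$ sets $S$ for each $k$. So Assumption 3.2 fails with probability at most
$$\delta/8+e\sum_{k\ge1}(\delta/128)^k\le\delta.$$

The first condition in (3.6) holds by the choice of $\tau$. For the second, $q\tau\ge156\sigma^2$, while its right side is at most $133\sigma^2$. We may thus apply Theorem 3.7 conditionally on the designs. Finally, (3.7) with a large enough absolute constant excludes every nonempty weak set. ∎

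## E PROOF OF THEOREM 3.12

*Part (a).* We use Fano's inequality in the following form. Suppose that one of $M$ equally likely distributions can be identified with probability at least $1/2$, and that each has Kullback–Leibler divergence at most $I$ from a common reference distribution. Then $2I\ge\log M-\log4$.

For (3.8), keep the rows in $F^*\setminus A$ in place and subtract their contribution from the responses. Place the rows of $A$, in their original order, on a uniformly chosen subset of the remaining positions. The number of possible supports is

$$M=\binom{d-s^*+|A|}{|A|}\ge(d/s^*)^{|A|}.$$

Under the reference distribution, let the responses of task $i$ be independent $N(0,\sigma^2+\|\theta^*_{i,A}\|^2)$ variables, independent of the designs. Each observation of task $i$ contributes $\frac12\log(1+\|\theta^*_{i,A}\|^2/\sigma^2)$ to the divergence. This proves (3.8).

For (3.9), take $A=\{j\}$, so that $M=d-s^*+1$, and give the entries of this row independent random signs. Under the reference distribution, let the responses be pure noise.

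Suppose that the row is placed at position $l$. Condition on the designs and put $\gamma_i=|\Theta^*_{ji}|\,\|X_l^{(i)}\|/\sigma$. The likelihood ratio of task $i$ is $e^{-\gamma_i^2/2}\cosh(\gamma_iU_i)$, where $U_i$ is the component of $y^{(i)}/\sigma$ along $X_l^{(i)}$. Under the mixture, $\mathbb EU_i^2=1+\gamma_i^2$. Since $\log\cosh x\le x^2/2$, the conditional divergence of task $i$ is at most $\gamma_i^4/2$. Summing over tasks and using $\mathbb E\|X_l^{(i)}\|^4=n(n+2)\le3n^2$ proves (3.9).

*Part (b).* Choose disjoint sets $F,F'$ of size $s^*$, and put $w=(\mathbf 1_F-\mathbf 1_{F'})/\sqrt{2s^*}$. Choose designs whose Gram matrix $X^{(i)\top}X^{(i)}/n$ equals $I-ww^\top$ for $i\le k$ and equals $I$ otherwise. Let the first $k$ columns of the two parameter matrices be $\alpha\mathbf 1_F$ and $\alpha\mathbf 1_{F'}$ respectively, and let all other columns vanish. Since $X^{(i)}w=0$ for $i\le k$, the two matrices give the same distribution.

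For $S\supseteq F$ and $i\le k$, the restricted Gram matrix has spectrum in $[1-\|w_S\|^2,1]$. If $|S\setminus F|\le s^*/2$, then $\|w_S\|^2\le3/4$ and no task is spoiled. Otherwise at most $k=s^*/(2q)\le|S\setminus F|/q$ tasks are spoiled, each with weight one. So Assumption 3.2 holds for $F$, and by symmetry for $F'$.

For large $\alpha$ and nonempty $A$, the left side of (3.1) equals $kq=s^*/2\ge|A|/2$. In each of the first $k$ columns, the two matrices are at distance $\alpha\sqrt{2s^*}$, which is unbounded in $\alpha$. ∎
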